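# Dimensionality reduction and the exact limit of instability in recursive linear prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive principal component analysis (PredPCA) fits a linear predictor to a window of past inputs and keeps the principal components of its output. We ask what this truncation does when predictions are fed back as inputs. For nondegenerate stationary inputs with known second moments, the untruncated predictor is stable, and so is PredPCA with one lag. With two lags, PredPCA can diverge arbitrarily fast while discarding an arbitrarily small share of the variance. We determine the worst case exactly. Suppose that, in the fitted autoregressive model, the retained and discarded coordinates have coherence at most $\gamma$, and let $d$ be the smaller of their dimensionalities. Then every unstable mode has modulus at most $G$, and the product of the moduli is at most $G^d$, where $1/G$ is the elliptic modulus with nome $(1-\gamma)/(1+\gamma)$. Conversely, every finite, conjugation-closed list of unstable modes obeying these two inequalities is produced by PredPCA for some input, exactly with an infinite window and to any accuracy with a finite one. For whitened inputs, the sharp bound on a single mode is $\sqrt G$.

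A predictor trained to look one step ahead is often asked to look much further, by receiving its own output as its next input. Its usefulness then depends on the stability of this loop. PredPCA, introduced by Isomura and Toyoizumi [1], predicts the next input from several past inputs and then compresses the prediction. When training samples are limited, it discards weakly predictable components to improve generalization. The long-term forecasts in [1] use either a separate encoder for each horizon or a winner-takes-all operation, so the linear feedback loop is not examined there. Does the compression preserve stability? If not, how fast can the forecasts diverge?

Earlier work bearing on this question falls into three groups. (1) Full autoregressive (AR) models fitted through the Yule–Walker equations are always stable, by a theorem of Whittle [2]. This guarantee does not cover truncated models. (2) Reduced-rank AR models [3,4] include the PredPCA predictor as their least-squares form. Rong and Solo [5] constructed an estimator of a reduced-rank transition matrix that is guaranteed to be stable, which avoids the problem by changing the estimator. (3) Parts of a stable model are known to misbehave. Least-squares models with exogenous inputs can be unstable [6], and Geweke's frequency decomposition of Granger causality is exact only if a certain block of the transfer function is invertible in the unit disc [7]. These studies show that failures occur. We know of no published result that determines their possible size.

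Here we characterize the unstable modes that PredPCA can produce. The discarded variance places no limit on them. The limit is set by the coherence between the retained and discarded coordinates, and it takes the form of two inequalities involving one elliptic constant. The same constant bounds the divergence under isotropic observation noise and the error in Geweke's decomposition.

**RESULTS**

**Free-running PredPCA**

Let $s_t\in\mathbb R^{N_s}$ be a zero-mean stationary input. Only its second moments matter, so it may come from nonlinear hidden dynamics and contain observation noise. Write its best linear predictor with $K_p$ lags, and the associated AR filter, as

$$\mathbf s_{t+1|t}=\sum_{j=1}^{K_p}Q_js_{t+1-j},\qquad D(z)\equiv I-\sum_{j=1}^{K_p}Q_jz^j. \tag{1}$$

We assume throughout that the input is nondegenerate. For finite $K_p$, this means that $K_p+1$ consecutive inputs have a positive definite covariance. For $K_p=\infty$, it means that the spectral density is bounded above and below by positive multiples of $I$.

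Let $\Sigma_s$ and $\Sigma_e$ be the covariances of the input and the prediction error. PredPCA takes the $N_u$ leading eigenvectors of $\Sigma^{\rm Pred}\equiv\Sigma_s-\Sigma_e$ as the rows of a matrix $W$, and outputs $W^TW\mathbf s_{t+1|t}$. We take $1\le N_u<N_s$ and collect the remaining eigenvectors in $W_\perp$. Feeding the output back gives

$$\tilde s_{t+1}=W^TW\sum_jQ_j\tilde s_{t+1-j}. \tag{2}$$

The retained coordinates $u_t=W\tilde s_t$ are then governed by

$$U(z)\equiv WD(z)W^T. \tag{3}$$

We call $\lambda$ an *unstable mode* if $|\lambda|>1$ and $\det U(1/\lambda)=0$, and count modes with multiplicity. Each gives a solution of equation (2) that grows like $\lambda^t$. For finite $K_p$, an initial window of real inputs excites every mode, because its covariance is positive definite.

The fitted AR model has spectral density $S=D^{-1}\Sigma_eD^{-*}$ on the unit circle. This equals the input's spectral density when $K_p=\infty$ or when the input is AR of order at most $K_p$. Let indices 1 and 2 denote the retained and discarded blocks. The *coherence* of the model is

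$$\operatorname*{ess\,sup}_{|z|=1}\big\|S_{11}^{-1/2}S_{12}S_{22}^{-1/2}\big\|. \tag{4}$$

It is the largest canonical correlation between the two blocks at any frequency. It is less than 1 and can be computed from the fitted model.

**Truncation preserves stability with one lag (but not with two)**

When $K_p=1$, recursion (2) is always stable (Methods B). For $K_p=2$, let $\xi_t$ and $\eta_t$ be independent white noises of unit variance, and take

$$s^{(1)}_t=\ell\eta_{t-1}+\xi_t,\qquad s^{(2)}_t=\varepsilon\big(\eta_t+s^{(1)}_{t-1}\big), \tag{5}$$

with $\ell>1$. The predictions of the two channels are $\ell\eta_t=(\ell/\varepsilon)s^{(2)}_t-\ell s^{(1)}_{t-1}$ and $\varepsilon s^{(1)}_t$. They are uncorrelated, so $\Sigma^{\rm Pred}=\operatorname{diag}(\ell^2,\varepsilon^2(\ell^2+1))$. For small $\varepsilon$ and $N_u=1$, PredPCA keeps the first channel, and the free run becomes

$$u_{t+1}=-\ell u_{t-1}.$$

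With $\ell=4$ and $\varepsilon=0.01$, truncation raises the one-step mean squared error only from 1.0001 to 1.0018. Yet the forecast now quadruples every two steps. The reason is that the encoder subtracts two correlated terms, and the free run sets one of them to zero. The instability survives the addition of small observation noise, since the predictor depends continuously on the autocovariances.

**Main analytical results**

For $0<\gamma<1$, define

$$G(\gamma)\equiv\left(\frac{\sum_{n\in\mathbb Z}q^{n^2}}{\sum_{n\in\mathbb Z}q^{(n+1/2)^2}}\right)^{2},\qquad q\equiv\frac{1-\gamma}{1+\gamma}. \tag{6}$$

Thus $k\equiv1/G$ is Jacobi's elliptic modulus with nome $q$. The function $G$ increases continuously from 1 to $\infty$. Let $d\equiv\min(N_u,N_s-N_u)$.

**Theorem 1.** *If the fitted model has coherence at most $\gamma$, then for every $K_p\le\infty$ the unstable modes satisfy*

$$\max_j|\lambda_j|\le G(\gamma),\qquad \prod_j|\lambda_j|\le G(\gamma)^d. \tag{7}$$

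*This holds for every $W$ with orthonormal rows, however it is chosen.*

The proof is in Methods D. Because $W$ is arbitrary, the theorem also covers the variant of PredPCA that shares its decoder across several horizons. One might hope that PredPCA's optimal choice of $W$ imposes further restrictions. It imposes none.

**Theorem 2.** *Fix $N_s$, $N_u$ and $\gamma$. Let $\lambda_1,\dots,\lambda_n$ have modulus greater than 1, be closed under complex conjugation with multiplicity, and satisfy (7). Then there is a stationary Gaussian input for which PredPCA with $K_p=\infty$ has a unique retained subspace, coherence at most $\gamma$, and exactly these unstable modes. The discarded coordinates can be made to carry an arbitrarily small fraction of the input variance. For large finite $K_p$, there are AR inputs of order $K_p$ with the same properties, up to arbitrarily small errors in the modes and the coherence.*

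The construction is in Methods E. Together, the two theorems describe all finite unstable spectra. At the two ends of the range of coherence,

$$\log G\sim8e^{-\pi^2/(2\gamma)}\quad(\gamma\to0),\qquad G\sim\frac1{\sqrt{8(1-\gamma)}}\quad(\gamma\to1). \tag{8}$$

Any positive coherence therefore permits divergence, but moderate coherence permits only very slow divergence. The largest possible growth per step is 0.1% at $\gamma=0.5$ and 32% at $\gamma=0.9$ (**Table 1**).

For a finite window, $\gamma$ refers to the fitted model. If one knows only that the input's own spectral density has coherence at most $\gamma$, an elementary argument still gives, for every finite $K_p$,

$$\max_j|\lambda_j|\le(1-\gamma^2)^{-1/2} \tag{9}$$

(Methods B). We do not claim that inequality (9) is sharp.

**Whitening halves the worst-case exponent at a given coherence**

Applying PredPCA to whitened inputs amounts to the canonical analysis of Box and Tiao [3]. This changes the sharp constant.

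**Theorem 3.** *Suppose that $\Sigma_s=I$, that $W$ is chosen by PredPCA, and that the fitted model has coherence at most $\gamma$. Then every unstable mode satisfies $|\lambda|\le\sqrt{G(\gamma)}$. For every $\gamma$, equality occurs for some input with $N_s=2$, $N_u=1$ and $K_p=\infty$.*

The improvement arises because the prediction errors of the two blocks become uncorrelated (Methods D and F). Whitening generally changes the retained subspace, so the coherence must be measured afterwards.

**Observation noise slows divergence but does not prevent it**

PredPCA is designed for inputs with large white observation noise. Isotropic noise limits the coherence of every split at once.

**Corollary 1.** *Let $s_t=g_t+\omega_t$, where $\omega_t$ is white with covariance $\sigma^2I$ and uncorrelated with the stationary signal $g_t$. Suppose that the spectral density of $g_t$ is at most $\nu\sigma^2I$, where $\nu>0$. Let $K_p=\infty$ and $G=G(\nu/(2+\nu))$. The supremum of $|\lambda|$ over the unstable modes of PredPCA, over all such signals and all dimensionalities, lies between $G^{1/4}$ and $G$.*

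The worst-case exponent is thus positive at every signal-to-noise ratio $\nu$. For small $\nu$, it has the order $\exp(-\pi^2/\log(1+\nu))$. The upper bound on $|\lambda|$ is about $1+5\times10^{-6}$ at $\nu=1$, 1.12 at $\nu=9$, and 2.60 at $\nu=99$.

**The same constant bounds the error in spectral Granger causality**

Consider the Granger causality from the discarded to the retained coordinates in the fitted model. Geweke [7] showed that its time-domain value exceeds the frequency average of its spectral version by an amount $\Delta\ge0$. See [8] for the definitions in state-space form.

**Corollary 2.** *Under the assumptions of Theorem 1,*

$$\frac\Delta2+\sum_j\log|\lambda_j|\le d\log G(\gamma). \tag{10}$$

*With $K_p=\infty$, there are an input and a split with coherence $\gamma$ and $\Delta=2d\log G(\gamma)$.*

**DISCUSSION**

Using several lags lets PredPCA suppress observation noise [1], and it is also what allows truncation to destroy stability. The effect is present with exact second moments, so more training data does not remove it at a fixed $N_u$. It disappears if $N_u$ is at least the rank of $\Sigma^{\rm Pred}$, because the truncation then does nothing. Criteria based on one-step error cannot certify stability, since in Theorem 2 the truncation can cost arbitrarily little.

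Theorem 1 also gives a safe amount of damping. Replacing $Q_j$ by $\theta^jQ_j$ multiplies every mode by $\theta$. Any positive $\theta<1/G(\gamma)$ therefore stabilizes the free run. By Theorem 2, no $\theta>1/G(\gamma)$ works for all models with coherence at most $\gamma$.

Our results concern linear feedback. They do not apply to the winner-takes-all recursion or the direct multistep encoders of [1]. The exact constant in Corollary 1 remains open, as does the sharp form of inequality (9).

In summary, compressing a stable multi-lag predictor can make it unstable. When the window length is unrestricted, the two inequalities (7) are the only constraints that the coherence places on a finite set of unstable modes.

**References**

1. Isomura, T. & Toyoizumi, T. Dimensionality reduction to maximize prediction generalization capability. *Nat. Mach. Intell.* **3**, 434-446 (2021). Preprint at https://arxiv.org/abs/2003.00470.
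2. Whittle, P. On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* **50**, 129-134 (1963).
3. Box, G. E. P. & Tiao, G. C. A canonical analysis of multiple time series. *Biometrika* **64**, 355-365 (1977).
4. Velu, R. P., Reinsel, G. C. & Wichern, D. W. Reduced rank models for multiple time series. *Biometrika* **73**, 105-118 (1986).
5. Rong, X. & Solo, V. Stable reduced-rank VAR identification. *Automatica* (2025).
6. Söderström, T. & Stoica, P. On the stability of dynamic models obtained by least-squares identification. *IEEE Trans. Automat. Contr.* **26**, 575-577 (1981).
7. Geweke, J. Measurement of linear dependence and feedback between multiple time series. *J. Am. Stat. Assoc.* **77**, 304-313 (1982).
8. Barnett, L. & Seth, A. K. Granger causality for state space models. Preprint at https://arxiv.org/abs/1501.06502 (2015).

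**METHODS**

Methods A fixes the representation of the fitted model, and Methods B proves the two elementary statements. Methods C relates $G$ to an ellipse. Methods D proves the upper bounds involving $G$, and Methods E and F construct the examples. The use of a conformal map to obtain a sharp stability constant follows the solution of the gain-margin problem in robust control [9].

**A. Models**

We write $\int$ for the average over the unit circle, and call an analytic function *real* if its Taylor coefficients are real. A *model* is a real $N_s\times N_s$ matrix function $F$ such that $F$ and $F^{-1}$ are bounded and analytic in the unit disc. Passing unit white Gaussian noise through the causal filter $F$ gives a process whose infinite-window quantities are

$$S=FF^*,\qquad D=F(0)F^{-1},\qquad\Sigma_e=F(0)F(0)^T,\qquad\Sigma^{\rm Pred}=\int S-\Sigma_e. \tag{11}$$

Every nondegenerate input gives a model. For $K_p=\infty$, take the outer factor of its spectral density [10]. For finite $K_p$, Whittle's theorem [2] states that $\det D$ has no zero in the closed disc and that the fitted AR process reproduces the autocovariances up to lag $K_p$. Hence $F=D^{-1}\Sigma_e^{1/2}$ is a model satisfying (11). The same holds for Yule–Walker estimates from a finite sample, if their block Toeplitz covariance matrix is positive definite.

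We will use one invariance repeatedly. Multiply $F$ on the left by $\operatorname{diag}(hI,m)$, where the scalar $h$ and the matrix $m$ are real, analytic and invertible on the closed disc. The canonical correlations between the blocks are unchanged at every frequency, and $U$ becomes $h(0)U/h$. Thus the coherence and the unstable modes of the given split are preserved.

**B. Elementary bounds**

Let $K_p=1$ and $\Pi=W^TW$. Since $\Pi$ commutes with $\Sigma^{\rm Pred}=Q_1\Sigma_sQ_1^T$,

$$(\Pi Q_1)\Sigma_s(\Pi Q_1)^T=\Pi\Sigma^{\rm Pred}\Pi\preceq\Sigma^{\rm Pred}\prec\Sigma_s.$$

Therefore $\|\Sigma_s^{-1/2}\Pi Q_1\Sigma_s^{1/2}\|<1$, and the recursion is stable.

To prove (9), we adapt the root-reflection proof of the minimum-phase property [11]. Suppose that $xU(z_0)=0$ for a nonzero row vector $x$ and $0<|z_0|<1$. For a row polynomial $y$, let $\|y\|^2=\int yS_{\rm in}y^*$, where $S_{\rm in}$ is the input's spectral density. By the least-squares property, $y=xWD$ minimizes this norm among polynomials of degree at most $K_p$ with constant term $xW$.

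The retained part $y_1=y\Pi$ vanishes at $z_0$. Hence

$$\tilde y(z)=y_1(z)\,\frac{z_0(1-\bar z_0z)}{z_0-z}$$

is a competing polynomial, and $0<\|y\|\le\|\tilde y\|=|z_0|\,\|y_1\|$. With $y_2=y-y_1$, the coherence bound gives

$$\|y\|^2\ge\|y_1\|^2-2\gamma\|y_1\|\|y_2\|+\|y_2\|^2\ge(1-\gamma^2)\|y_1\|^2.$$

Thus $|z_0|^2\ge1-\gamma^2$.

**C. An ellipse determines the constant**

Let $\rho=q^{-1/2}$ and

$$\Omega=\{\zeta:|\zeta-1|+|\zeta+1|<\rho+\rho^{-1}\}.$$

Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(-1)=0$ and $\varphi'(-1)>0$. By symmetry, $\varphi$ is real and increasing on the real segment of $\Omega$. We claim that $\varphi(1)=k$.

The map $\mu\mapsto(\mu+\mu^{-1})/2$ takes the annulus $1<|\mu|<\rho$ conformally onto $\Omega\setminus[-1,1]$. In turn, $\varphi$ takes this set onto the disc slit along $[0,\varphi(1)]$. The disc slit along $[0,\kappa]$ is equivalent to an annulus with ratio of radii $\exp(\pi\mathcal K'/2\mathcal K)$, where $\mathcal K,\mathcal K'$ are the complete elliptic integrals of modulus $\kappa$ [12]. The nome $\exp(-\pi\mathcal K'/\mathcal K)$ of $\varphi(1)$ is therefore $\rho^{-2}=q$, as claimed.

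The asymptotics (8) follow from $k\sim4\sqrt q$ as $q\to0$ and from Jacobi's transformation. The latter gives $\log G\sim8q'$ as $q\to1$, where $\log q\,\log q'=\pi^2$.

Next, define

$$\tau(w)=\frac{k-w}{1-kw},\qquad p(w)=\frac{1+\varphi^{-1}(w)}2.$$

The map $\tau$ is an involution of the disc. Because the ellipse is an analytic curve, $p$ extends analytically across the unit circle. In the closed disc, $p$ vanishes only at 0 and $1-p$ only at $k$, and both zeros are simple. Thus $p/w$ and $(1-p)/\tau$ are zero-free there, and they are positive on $(-1,1)$. Their square roots $a(w)$ and $c(w)$ are real, analytic and zero-free on the closed disc, and

$$wa^2+\tau c^2=1,\qquad |a|^2+|c|^2=\frac{\rho+\rho^{-1}}2=\frac1{\sqrt{1-\gamma^2}}\quad\text{for }|w|=1. \tag{12}$$

The second identity holds because $|a|^2+|c|^2=|p|+|1-p|$ on the circle, where $\varphi^{-1}(w)$ lies on the boundary of $\Omega$.

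**D. Coherence bounds the unstable modes**

*A bounded analytic reflection.* Let $J=2W^TW-I$. Split a complex vector as $x=x_1+x_2$ into retained and discarded parts, and put $v=x_1^*Sx_1+x_2^*Sx_2$. The coherence bound gives $2|x_1^*Sx_2|\le\gamma v$. Both $x^*Sx$ and $x^*JSJx$ therefore lie between $(1-\gamma)v$ and $(1+\gamma)v$. Hence

$$JSJ\preceq\rho^2S \tag{13}$$

almost everywhere on the circle. The rest of this section uses the coherence only through (13).

Put $R=F^{-1}JF$. Then $R^2=I$, and (13) gives $RR^*\preceq\rho^2I$ on the circle. Since $R$ is bounded and analytic, $\|R\|\le\rho$ throughout the disc. We may assume that $\sup\|R\|<\rho$, because we can increase $\rho$ slightly and use the continuity of $k$ at the end.

*A compression whose spectrum lies in the ellipse.* Define

$$\Lambda=W\Sigma_eW^T,\qquad Y=\Lambda^{-1/2}WF(0),\qquad X(z)=YR(z)Y^T.$$

The rows of $Y$ are orthonormal, so $J_0=2Y^TY-I$ is an orthogonal reflection. As in the theory of two subspaces [13], consider the product $RJ_0$. Its inverse is $J_0R$, and

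$$\tfrac12(RJ_0+J_0R)\,Y^T=Y^TX.$$

Every eigenvalue of $X$ thus has the form $(\mu+\mu^{-1})/2$ for an eigenvalue $\mu$ of $RJ_0$. Both $|\mu|$ and $|\mu|^{-1}$ are at most $\sup\|R\|$. The spectra of all the matrices $X(z)$ therefore lie in one compact subset of $\Omega$. In particular, $f(X(z))$ is analytic in $z$ whenever $f$ is analytic on $\Omega$.

Let $Z(z)=WF(z)F(0)^TW^T\Lambda^{-1}$. Substituting the definitions gives

$$X+I=2\Lambda^{-1/2}UZ\Lambda^{1/2},\qquad X-I=-2\,\big(YF^{-1}W_\perp^T\big)\big(W_\perp FY^T\big). \tag{14}$$

We draw three conclusions. First, $X(0)=I$, since $U(0)=Z(0)=I$. Second, $-1$ is an eigenvalue of $X(1/\lambda)$ for every unstable mode $\lambda$. Third, $X-I$ has rank at most $d$.

*A single mode.* Suppose that $X-I$ vanishes to order at least $r$ at 0. We can always take $r=1$. Put $H=\tau(\varphi(X))$. Its eigenvalues lie in the unit disc. It also vanishes to order at least $r$ at 0, because $\tau(\varphi(1))=0$. Schwarz's lemma, applied to the scalar function $\operatorname{tr}H^n$, gives

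$$|\operatorname{tr}H(z)^n|\le N_u|z|^{rn}.$$

The spectral radius of a matrix $H$ equals $\limsup_n|\operatorname{tr}H^n|^{1/n}$, so that of $H(z)$ is at most $|z|^r$. This is the spectral Schwarz lemma [14]. At $z=1/\lambda$, one eigenvalue of $H$ is $\tau(\varphi(-1))=k$. Hence

$$|\lambda|\le G^{1/r}.$$

The case $r=1$ is the first inequality in (7).

Now suppose that $\Sigma_s=I$ and that $W$ is chosen by PredPCA. Then $\Sigma_e=I-\Sigma^{\rm Pred}$, so $W_\perp\Sigma_eW^T=0$. At $z=0$, the two factors of $X-I$ in (14) equal $\Lambda^{-1/2}WW_\perp^T$ and $W_\perp\Sigma_eW^T\Lambda^{-1/2}$. Both vanish, so we can take $r=2$. This proves the bound in Theorem 3.

*All modes together.* Let $b(z)=\det\varphi(X(z))$. Then $b(0)=k^{N_u}$. At least $N_u-d$ eigenvalues of $X(z)$ equal 1, so $|b|\le k^{N_u-d}$.

Write $\varphi(\zeta)=(\zeta+1)\varphi_1(\zeta)$, where $\varphi_1$ has no zero in $\Omega$. By (14),

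$$b=2^{N_u}\det U\,\det Z\,\det\varphi_1(X).$$

The function $\log|\det\varphi_1(X)|$ is bounded and harmonic, so its average over the circle equals its value at 0. Therefore

$$\int\log|\det U|+\int\log|\det Z|=\int\log|b|-\log|b(0)|\le d\log G. \tag{15}$$

By Jensen's inequality for bounded analytic functions, the first integral is at least $\sum_j\log|\lambda_j|$ and the second is at least 0. This proves the second inequality in (7) and completes the proof of Theorem 1.

*The corollaries.* In Corollary 1, we have $\sigma^2I\preceq S\preceq(1+\nu)\sigma^2I$. This gives (13) with $\rho^2=1+\nu$, which corresponds to $\gamma=\nu/(2+\nu)$, and the upper bound follows.

For Corollary 2, the Kolmogorov–Szegő formula [10] expresses the time-domain causality as $\int\log\det S_{11}-\log\det\Lambda$. Geweke's spectral causality is $\log\det S_{11}-\log\det(Z\Lambda Z^*)$. Hence $\Delta=2\int\log|\det Z|$, and (10) follows from (15).

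**E. PredPCA produces every admissible list of modes**

*Splitting the list.* Call a nonempty, conjugation-closed list $\delta$-*balanced* if

$$\max_j|\lambda_j|\le\Big(\prod_j|\lambda_j|\Big)^{1/\delta}\le G.$$

Every list satisfying (7) splits into balanced groups whose integers $\delta$ sum to at most $d$. To see this, let $P$ be the product of the moduli. If the list is nonempty and not $d$-balanced, a mode $\lambda$ of largest modulus satisfies $|\lambda|^d>P$. Remove it with $\delta=1$ if it is real, or together with its conjugate with $\delta=2$ otherwise. The removed group is balanced. Moreover, $|\lambda|^\delta\le P<|\lambda|^d$ gives $\delta<d$. The remaining product is less than $P^{(d-\delta)/d}\le G^{d-\delta}$, so induction applies.

Consider one $\delta$-balanced group with $n$ modes, and note that $n\ge\delta$. Lowering $\gamma$ for this group if necessary, we may assume that $z_j=1/\lambda_j$ satisfy

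$$k\le|z_j|<1,\qquad\prod_j|z_j|=k^\delta.$$

*A lossless filter with these zeros.* We use the real Weyl–Horn theorem [15,16]. Given $n$ nonzero numbers closed under conjugation and $n$ positive numbers, a real matrix with these eigenvalues and singular values exists under the following condition. For each $l$, the product of the $l$ smallest eigenvalue moduli is at least the product of the $l$ smallest singular values, with equality at $l=n$.

Take the eigenvalues $z_j$, and let the singular values be $n-\delta$ copies of 1 and $\delta$ copies of $k$. The condition holds because any $l$ of the $|z_j|$ have product at least $k^{\min(l,\delta)}$. We obtain

$$M=O_1\operatorname{diag}(I_{n-\delta},kI_\delta)\,O_2^T$$

with $O_1,O_2$ orthogonal. Let $P_1,P_2$ be their last $\delta$ columns, and let $k'=\sqrt{1-k^2}$. The matrix

$$\begin{pmatrix}M&k'P_1\\-k'P_2^T&kI\end{pmatrix}$$

is orthogonal. Its transfer function, a version of the characteristic function of a contraction [17], is

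$$B(z)=kI-zk'^2P_2^T(I-zM)^{-1}P_1.$$

It is real and analytic on the closed disc, and $B(0)=kI$. Orthogonality gives

$$I-B^*B=(1-|z|^2)\,k'^2P_1^T(I-zM)^{-*}(I-zM)^{-1}P_1,$$

so $B$ is contractive in the disc and unitary on the circle. Finally, $M+(k'^2/k)P_1P_2^T=M^{-T}$, and the matrix determinant lemma yields

$$\det B(z)=k^\delta\,\frac{\det(I-zM^{-T})}{\det(I-zM)}.$$

The zeros of $\det B$ are thus exactly the $z_j$.

*A model with these modes.* Using the functions of Methods C, set

$$F(z)=\begin{pmatrix}a(B)&-\tau(B)c(B)\\c(B)&Ba(B)\end{pmatrix},\qquad B=B(z). \tag{16}$$

The blocks commute, so (12) gives

$$F^{-1}=\begin{pmatrix}Ba(B)&\tau(B)c(B)\\-c(B)&a(B)\end{pmatrix}.$$

Hence $F$ is a model, and it is analytic and invertible on the closed disc. Retain the first $\delta$ coordinates. Since $\tau(B(0))=0$, we have $U=a(k)Ba(B)$. The unstable modes are therefore exactly the $\lambda_j$, and $\det U$ has no zero on the circle.

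At a point of the circle, diagonalize $B$ by a unitary matrix, used in both blocks. Then $S$ becomes a direct sum of $2\times2$ matrices. By (12), each has determinant 1 and both diagonal entries equal to $(1-\gamma^2)^{-1/2}$. Every canonical correlation consequently equals $\gamma$. In particular, $S_{12}$ is invertible on the circle.

*Making PredPCA choose this split.* We use the invariance of Methods A to make $\Sigma^{\rm Pred}$ block diagonal. Every invertible complex matrix has a logarithm, so there are real matrices $L_0,L_1$ with

$$\exp(L_0+iL_1)^*=iS_{12}(i)^{-1}.$$

For $0<\alpha<1$ and a real $\delta\times\delta$ matrix $E$ with $\|E\|<1$, define

$$h(z)=\frac1{1+\alpha z^2},\qquad m_E(z)=(I+zE^T)\exp(L_0+zL_1).$$

Then $S_{12}(i)m_E(i)^*=iI+E$. Replace $F$ by $h\operatorname{diag}(I,\varepsilon m_E)F$. In terms of the original $S$ and $\Sigma_e$, the new off-diagonal block of $\Sigma^{\rm Pred}$ is $\varepsilon$ times

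$$\Phi_\alpha(E)=\int|h|^2S_{12}m_E^*-(\Sigma_e)_{12}\,m_E(0)^T.$$

This is a real affine function of $E$. As $\alpha\to1$, the probability density $(1-\alpha^2)|h|^2$ converges weakly to equal point masses at $\pm i$. The values of $S_{12}m_E^*$ at these two points are complex conjugates. Therefore

$$(1-\alpha^2)\Phi_\alpha(E)\to E.$$

Affine maps that converge to the identity eventually have zeros, and these zeros converge to 0. For $\alpha$ close to 1, we can thus solve $\Phi_\alpha(E)=0$ with $\|E\|<1$. The retained block $\int|h|^2S_{11}-(\Sigma_e)_{11}$ of $\Sigma^{\rm Pred}$ is also positive definite for such $\alpha$. It does not depend on $\varepsilon$, whereas the total variance of the discarded block is $O(\varepsilon^2)$.

*Assembly.* Take the direct sum over the balanced groups. Fill any remaining retained dimensions with independent channels with filter $(1-z/2)^{-1}$. Fill any remaining discarded dimensions with independent white noise of variance $\varepsilon^2$. These additions create no unstable modes, and the coherence is at most the prescribed $\gamma$. For small $\varepsilon$, the retained coordinates span the unique leading $N_u$-dimensional eigenspace of $\Sigma^{\rm Pred}$. This proves Theorem 2 for $K_p=\infty$.

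For finite $K_p$, replace $F^{-1}$ by its Taylor polynomial of degree $K_p$. These polynomials converge uniformly on the closed disc, so for large $K_p$ they define stable AR inputs of order $K_p$. By (11), their spectral densities converge uniformly and their predicted covariances converge. The eigenvalue gap makes the retained subspaces converge, and hence the coherences as well. Since $\det U$ has no zero on the circle, Rouché's theorem shows that the unstable modes converge with multiplicity.

**F. Examples for whitening, noise, and Granger causality**

Each $2\times2$ matrix below has determinant 1, by (12). On the circle, its diagonal entries have modulus $|a(w)|$ and its off-diagonal entries have modulus $|c(w)|$, with $|w|=1$. As in Methods E, each is therefore a model with coherence $\gamma$. The eigenvalues of its spectral density are $\rho$ and $\rho^{-1}$. We retain the first channel.

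*Equality in Theorem 3.* Let $w=\tau(z^2)$, so that $\tau(w)=z^2$, and take

$$F=\begin{pmatrix}a(w)&-zc(w)\\zc(w)&wa(w)\end{pmatrix}.$$

Then $U=a(k)wa(w)$, and the unstable modes are $\pm\sqrt G$. The diagonal entries are even in $z$ and the others are odd, so $\Sigma_s$ and $\Sigma_e$ are diagonal.

Multiply the first row by $(1+\alpha z^2)^{-1}$. This preserves the parity, the coherence and the modes. As $\alpha\to1$, the predictable fraction of the first channel's variance tends to 1, while that of the second stays fixed below 1. After both channels are scaled to unit variance, $\Sigma_s=I$ and PredPCA retains the first channel.

*The lower bound in Corollary 1.* Fix $\gamma<\nu/(2+\nu)$, so that $\rho^2<1+\nu$. Let

$$\beta=\frac{\sqrt k-z^2}{1-\sqrt k\,z^2},\qquad w=\beta^2,\qquad F=\begin{pmatrix}\beta a(w)&-z^{-1}\tau(w)c(w)\\zc(w)&\beta a(w)\end{pmatrix}.$$

The function $\tau(w)$ is even in $z$ and vanishes at 0, so the off-diagonal entries are analytic and odd. Equation (12) at $w=k$ gives $F(0)=I$. Thus $\Sigma^{\rm Pred}$ is a positive multiple of $I$, and $U=\beta a(w)$ has the unstable modes $\pm G(\gamma)^{1/4}$.

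Scale the second channel by $1-\varepsilon$, so that PredPCA retains the first. Put $\sigma^2=(1-\varepsilon)^2/\rho$. For small $\varepsilon$, we have $\sigma^2I\preceq S\preceq(1+\nu)\sigma^2I$. The input is therefore distributed as white noise of covariance $\sigma^2I$ plus an independent Gaussian signal with spectral density at most $\nu\sigma^2I$. Letting $\gamma$ increase to $\nu/(2+\nu)$ gives the lower bound.

*Equality in Corollary 2.* Let $w=\tau(z)$ and

$$F=\begin{pmatrix}wa(w)&-zc(w)\\c(w)&a(w)\end{pmatrix}.$$

Then $Z=wa(w)/(ka(k))$, whose only zero in the closed disc is $z=k$. Jensen's formula gives $\Delta=2\log G$. The direct sum of $d$ copies, with independent white noise in any remaining dimensions, has $\Delta=2d\log G$.

**References**

9. Khargonekar, P. P. & Tannenbaum, A. Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automat. Contr.* **30**, 1005-1013 (1985).
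10. Wiener, N. & Masani, P. The prediction theory of multivariate stochastic processes, I and II. *Acta Math.* **98**, 111-150 (1957); **99**, 93-137 (1958).
11. Pakula, L. & Kay, S. Simple proofs of the minimum phase property of the prediction error filter. *IEEE Trans. Acoust. Speech Signal Process.* **31**, 501 (1983).
12. Lehto, O. & Virtanen, K. I. Quasiconformal Mappings in the Plane (2nd ed.), Ch. II. (Springer, 1973).
13. Halmos, P. R. Two subspaces. *Trans. Am. Math. Soc.* **144**, 381-389 (1969).
14. Globevnik, J. Schwarz's lemma for the spectral radius. *Rev. Roumaine Math. Pures Appl.* **19**, 1009-1012 (1974).
15. Horn, A. On the eigenvalues of a matrix with prescribed singular values. *Proc. Am. Math. Soc.* **5**, 4-7 (1954).
16. Li, C.-K. & Mathias, R. Construction of matrices with prescribed singular values and eigenvalues. *BIT* **41**, 115-126 (2001).
17. Sz.-Nagy, B. & Foias, C. Harmonic Analysis of Operators on Hilbert Space. (North-Holland, 1970).

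**Table 1.** Bounds on the growth factor per step of free-running PredPCA (rounded).

| Coherence $\gamma$ | Sharp bound $G$ | Sharp bound for whitened inputs, $\sqrt G$ | Elementary bound (9) |
|---|---|---|---|
| 0.25 | $1+3.3\times10^{-8}$ | $1+1.6\times10^{-8}$ | 1.033 |
| 0.50 | 1.0010 | 1.0005 | 1.155 |
| 0.75 | 1.051 | 1.025 | 1.512 |
| 0.90 | 1.324 | 1.151 | 2.294 |
| 0.99 | 3.598 | 1.897 | 7.089 |

The sharp bounds use the coherence of the fitted model. The elementary bound also holds with the coherence of the input.
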